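# Efficiency Comparisons between Firms with Different Input Ranges: Minimax Rates and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the nonparametric firm effect model of Kneip and Simar, $N$ firms are observed over $T$ periods and the inputs of every firm range over the same set. We ask how well efficiencies can be compared when each firm stays in its own known ball of radius $r$, centred at a uniform random point of $[0,1]^d$. The production function has Hölder smoothness $s>1$ and the noise is Gaussian. The input densities are bounded below on the balls, and are known if $d>2s$. We determine the order of the minimax risk, conditional on the centres, when $Nr^d$ is bounded and stays away from the critical intensity of continuum percolation. The risk changes order at that intensity. For fixed effects, $d\ge3$ and a fixed value of $Nr^d$, it is $T^{-1/2}+N^{-(s-1)/d}$ below the threshold and $T^{-1/2}+N^{-s/d}$ above it. Above the threshold, a positive proportion of the firms can even be compared at the parametric rate $T^{-1/2}$. The fixed effects rates are obtained in every dimension. For $d\ge3$ we also treat Gaussian random effects, where the threshold persists.

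## 1 Introduction

Since Schmidt and Sickles (1984), efficiencies in panel data have been measured by differences between firm effects. Kneip and Simar (1996) allowed the common production function to be an arbitrary smooth function of $d$ inputs, and gave the rate $T^{-1/2}+N^{-1/2}+(NT)^{-2/(d+2)}$ for the effects. Their setup requires the inputs of all firms to have a common support. They question this assumption in their Remark 1, since firms may operate at different levels. They also observe that their own railway data are clustered.

Without a common support, a high output may reflect an efficient firm or a favourable part of the technology. The aim of this paper is to find out **how much the input ranges must overlap for these two explanations to be separated**. We give each firm a ball of radius $r$ around a random location. Two firms with overlapping balls can be compared directly, and distant firms can be compared through chains of such pairs. Where a chain breaks, only the smoothness of the technology can bridge the gap.

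Under the assumptions of Section 2.1, we obtain upper and lower bounds which agree up to constants, uniformly in $T$. They change form exactly at the percolation threshold of the balls. Below it, an error of order $N^{-(s-1)/d}$ remains in the fixed effects model however long the panel is. Above it, this error disappears for a positive proportion of the firms and falls to $N^{-s/d}$ on average over all firms. The dimension plays an unusual role. When $Nr^d$ is fixed, the statistical error is of order $\min\{1,(N/T)^{1/2}\}$ with one input. It exceeds $T^{-1/2}$ by a logarithmic factor with two inputs, and is of order $T^{-1/2}$ with three or more.

Earlier work covers the two ends of this problem. Nonparametric fixed effects regression, as in Henderson, Carroll and Li (2008), uses within-firm variation which does not shrink with $N$. Gao and Han (2020) give minimax rates for the difference of two regression curves observed on a common domain. At the other end there is no unknown function, but there is a network of comparisons. Effects are then identified on connected components (Abowd, Creecy and Kramarz (2002)), and their precision is governed by the graph Laplacian (Jochmans and Weidner (2019)). The different behaviour of such networks in dimensions one, two and three is known (Barooah and Hespanha (2007)). It is related to the transience of supercritical clusters for $d\ge 3$ (Grimmett, Kesten and Zhang (1993)). Percolation has also been used to bound information in reconstruction problems on graphs (Polyanskiy and Wu (2020)). In our problem the unknown function carries information *between* components, so connectivity alone does not determine the risk. To our knowledge, the resulting rates are new.

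Two other ideas are borrowed. The use of derivative data to reduce the curse of dimensionality goes back at least to Hall and Yatchew (2007). The distance which governs identification combines the power-weighted paths of Howard and Newman (1997) with the free travel through random balls studied by Gouéré and Théret (2017).

Section 2 presents the model and describes what is identified. Section 3 constructs the estimators, Section 4 gives the rates and Section 5 concludes. All proofs are in the Appendix.

## 2 A firm effect model with individual input ranges

### 2.1 The model

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$, we observe $x_{it}\in\mathbb R^d$ and

$$y_{it}=h(x_{it})+\alpha_i+\epsilon_{it}. \tag{2.1}$$

For $\beta>0$, let $\|g\|_\beta$ be the Hölder norm. It is the smallest number which bounds the partial derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of highest order. The volume or cardinality of a set $A$ is written $|A|$.

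**General Setup.**

(i) The function $h$ belongs to $\mathcal H=\{h:\mathbb R^d\to\mathbb R,\ \|h\|_s\le L\}$, where $s>1$. We put $\ell=\lceil s\rceil-1$. The smoothness used by Kneip and Simar corresponds to $s=2$.

(ii) The locations $\mu_1,\dots,\mu_N$ are independent and uniform on $D=[0,1]^d$. The range of firm $i$ is the closed ball $B_i$ with centre $\mu_i$ and radius $r\le1$. The ranges are known.

(iii) Given the locations, the $x_{it}$ are independent. The density $\rho_{it}$ of $x_{it}$ vanishes outside $B_i$ and is at least $c_0/|B_i|$ on $B_i$, with $0<c_0\le1$. The densities may be unknown if $d\le 2s$. They are known if $d>2s$.

(iv) The $\epsilon_{it}$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, independent of the locations and inputs.

(v) With *fixed effects*, $\alpha\in\mathbb R^N$ is arbitrary. With *random effects*, the $\alpha_i$ are i.i.d. $N(0,\omega^2)$, $\omega>0$, independent of everything else.

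Relative efficiencies are differences of effects. For a set $S$ of firms we therefore define

$$\mathcal R(S)^2=\inf_{\hat\alpha}\ \sup\ \frac1{|S|^2}\sum_{i,j\in S}E\Big[\big(\hat\alpha_i-\hat\alpha_j-\alpha_i+\alpha_j\big)^2\,\Big|\,\mu_1,\dots,\mu_N\Big]. \tag{2.2}$$

The estimator may use the whole panel. The supremum is over $h\in\mathcal H$, over $\alpha$ in the fixed effects case, and over the densities if they are unknown. We write $\mathcal R$ when $S$ contains all firms. As in Kneip and Simar, the input distributions are treated as given. The randomness of the locations serves to describe a typical industry.

Three quantities will be used throughout:

$$\delta=N^{-1/d},\qquad \lambda=Nr^d,\qquad \nu=NTr^2 .$$

They measure the spacing of the firms, the overlap of their ranges and the total within-firm variation. Constants $c,C$ may change from line to line and never depend on $N$, $T$ or $r$.

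### 2.2 The percolation threshold

Consider a Poisson process of intensity $\lambda$ in $\mathbb R^d$, and join two points when the unit balls around them meet. Let $\lambda_c$ be the critical intensity for the existence of an infinite component. It is infinite if $d=1$, and positive and finite if $d\ge2$. We use two published results, with diameters measured in the sup norm.

**(P1)** If $\lambda<\lambda_c$, the component of a point added at the origin has more than $m$ points with probability at most $Ce^{-cm}$ (Penrose (2003, Chapter 10); the case $d=1$ is elementary).

**(P2)** If $\lambda>\lambda_c$, then with probability at least $1-Ce^{-cm}$ the graph on the points of $[0,m]^d$ has a component of diameter at least $m/2$, and no other component of diameter at least $m/32$ (Penrose and Pisztora (1996); Penrose (2003, Chapter 10)).

Fix $0<\lambda_-<\lambda_c$ and, if $d\ge2$, fix $\lambda_c<\lambda_+\le\Lambda<\infty$. We call the panel *subcritical* if $\lambda\le\lambda_-$ and *supercritical* if $\lambda_+\le\lambda\le\Lambda$. In both cases $r\le C\delta$.

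### 2.3 Identification

Consider fixed effects. Let $W_{ij}$ be the supremum of $|(\alpha_i-\alpha_j)-(\alpha_i'-\alpha_j')|$ over all pairs $(h,\alpha)$, $(h',\alpha')$ which give the data the same distribution. Define

$$\tau(i,j)=\min\sum_{q=1}^{m}\operatorname{dist}(B_{k_{q-1}},B_{k_q})^s, \tag{2.3}$$

the minimum being over all sequences of firms $i=k_0,\dots,k_m=j$.

**Theorem 1**

*(a) For every configuration of locations, $c\,\tau(i,j)\le W_{ij}\le C\,\tau(i,j)$.*

*(b) In a subcritical panel, with probability tending to one as $N\to\infty$,*

$$\tau(i,j)\ge c\,\delta^{s-1}|\mu_i-\mu_j|\quad\text{for all } i,j \text{ with } |\mu_i-\mu_j|\ge\delta\log^2N. \tag{2.4}$$

Thus a comparison is identified exactly when a chain of overlapping ranges joins the two firms. Below the threshold, every chain across $D$ costs at least as much, up to a constant, as $1/\delta$ gaps of width $\delta$.

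## 3 Estimation of the efficiencies

### 3.1 Information from a single firm

We need a standard device for interpolating scattered data. It will be applied both to the inputs of one firm and to the locations of all firms.

**Lemma 1** *Let $z_1,\dots,z_n$, $n\ge2$, be independent random points in a fixed ball $D'\supset D$, each with a density bounded below by a fixed positive constant on $D$. There are weights $w_k(z)$ and radii $\Delta(z)$, $z\in D$, depending only on these points, such that $\sum_kw_k(z)=1$, $\sum_k|w_k(z)|\le C$ and*

$$\Big|\sum_kw_k(z)g(z_k)-g(z)\Big|\le C\|g\|_\beta\,\Delta(z)^\beta\qquad(0<\beta\le s), \tag{3.1}$$

*the norm being taken on $D'$. Moreover, for every nonrandom square integrable $V$,*

$$E\Delta(z)^{2\beta}\le Cn^{-2\beta/d},\qquad E\sum_k\Big(\int_D|V||w_k|\Big)^2\le\frac Cn\int_D|V|^2. \tag{3.2}$$

*The bounds (3.2) also hold conditionally on any one of the points.*

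**Lemma 2** *Fix $\kappa>0$. Let $Q\subset B_i$ be a cube of side at least $\kappa r$, and let $K$ vanish outside $Q$ and satisfy $|K|\le A/|Q|$. There is a statistic $Y_i[K]$, computed from the data of firm $i$, whose error $Y_i[K]-\int K(h+\alpha_i)$ does not depend on $\alpha_i$. This error has mean at most $CArT^{-1/2}$ in absolute value and variance at most $CA^2/T$.*

For a cube $Q$ of side $b$ and $x\in\mathbb R^d$, let $K_{Q,x}$ be the polynomial of degree at most $\ell$ on $Q$ such that $\int_QK_{Q,x}\,p=p(x)$ for all polynomials $p$ of degree at most $\ell$. By scaling,

$$|K_{Q,x}|\le \frac{C(1+\operatorname{dist}(x,Q)/b)^\ell}{|Q|},\qquad |\nabla_xK_{Q,x}|\le \frac{C}{b|Q|}\ \text{ if } x\in Q .$$

Let $Q_i$ be the cube inscribed in $B_i$. We estimate $h(x)+\alpha_i$ and the marginal products $\nabla h(\mu_i)$ by

$$\hat m_i(x)=Y_i[K_{Q_i,x}],\qquad \hat g_i=Y_i\big[\nabla_xK_{Q_i,x}\big|_{x=\mu_i}\big].$$

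Lemma 2 and a Taylor expansion at $\mu_i$ show that the root mean squared error of $\hat m_i(x)$ is at most

$$C(r+|x-\mu_i|)^s+C(1+|x-\mu_i|/r)^\ell\,T^{-1/2}, \tag{3.3}$$

and that

$$|\operatorname{bias}(\hat g_i)|\le C(r^{s-1}+T^{-1/2}),\qquad E|\hat g_i-E\hat g_i|^2\le \frac C{Tr^2}. \tag{3.4}$$

### 3.2 Estimation through marginal products

Marginal products are free of the firm effects, and $h$ can be recovered from them up to a constant. Let $\bar Q\subset D$ be a cube, $w\in\bar Q$, and let $u$ be continuous and piecewise $C^1$. Integrating $\nabla u$ along the segments from $w$ to the points of $\bar Q$ gives

$$u(w)-\frac1{|\bar Q|}\int_{\bar Q}u=\int_{\bar Q}\Gamma(w,z)\cdot\nabla u(z)\,dz, \tag{3.5}$$

where

$$\Gamma(w,z)=\frac{w-z}{|\bar Q|}\int_0^1\mathbf 1\Big\{w+\frac{z-w}t\in\bar Q\Big\}\frac{dt}{t^{d+1}},\qquad |\Gamma(w,z)|\le C|w-z|^{1-d}.$$

Take bandwidths $0<b\le\bar b\le1$. For $x\in D$, choose cubes $x\in Q\subset\bar Q\subset D$ with these sides and put $V_x(z)=\int_QK_{Q,x}(w)\Gamma(w,z)\,dw$. Then

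$$h(x)=\frac1{|\bar Q|}\int_{\bar Q}h+\int V_x\cdot\nabla h+O(b^s),\qquad |V_x(z)|\le C(b+|z-x|)^{1-d}\,\mathbf 1_{\bar Q}(z). \tag{3.6}$$

Apply Lemma 1 to the locations and set $\tilde g=\sum_kw_k\hat g_k$ and $\tilde m=\sum_kw_k\hat m_k(\mu_k)$. With the cubes chosen for $x=\mu_i$, define

$$\begin{aligned}
\hat\alpha_i^{(1)}&=\hat m_i(\mu_i)-\int V_{\mu_i}\cdot\tilde g\qquad(\text{with }\bar b=1),\\
\hat\alpha_i^{(2)}&=\hat m_i(\mu_i)-\int V_{\mu_i}\cdot\tilde g-\frac1{|\bar Q|}\int_{\bar Q}\tilde m,\\
\hat\alpha_i^{(3)}&=\hat m_i(\mu_i)-\int_QK_{Q,\mu_i}\,\tilde m .
\end{aligned}$$

The first estimates $\alpha_i+\int_Dh$, and the common constant cancels in (2.2). The other two average the effects of neighbouring firms and are intended for random effects.

### 3.3 Estimation through chains of firms

Suppose the panel is supercritical. Fix $\lambda_0\in(\lambda_c,\lambda_+)$ and put $r_0=\lambda_0^{1/d}\delta$. Say that $i$ and $j$ are *linked* if $|\mu_i-\mu_j|\le2r_0$. Since $r-r_0\ge cr$, the ranges of linked firms share a cube $Q$ of side at least $cr$. With $K=\mathbf 1_Q/|Q|$, the function $h$ cancels from the target of $Y_i[K]-Y_j[K]$. This statistic estimates $\alpha_i-\alpha_j$ with

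$$|\text{bias}|\le CrT^{-1/2},\qquad\text{variance}\le C/T. \tag{3.7}$$

Summing along a chain of links gives a *chain estimator* of the difference between its end effects. The next lemma provides short chains. Its distances are in the sup norm.

**Lemma 3** *In a supercritical panel there are random radii $\zeta(z)\ge4r_0$, $z\in D$, with $P(\zeta(z)>t\delta)\le Ce^{-ct}$. On an event whose probability tends to one, the link graph has a component $S^*$ such that, for every $z\in D$:*

*(a) some firm of $S^*$ is located within $\zeta(z)$ of $z$;*

*(b) if $t\ge\zeta(z)$, any two firms of $S^*$ located within $t$ of $z$ are joined by a chain of at most $C(t/\delta)^d$ links which stays within $16t$ of $z$.*

A single chain across $D$ would accumulate too much noise, so we average over many. Let $n=\lceil1/\delta\rceil$ and consider the grid $\{0,1/n,\dots,1\}^d$, with edges $e=(e^-,e^+)$. Applying (3.5) on $D$ to the multilinear interpolant of a function $u$ on the grid gives, at each node $k$,

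$$u(k)-\bar u=\sum_eF_k(e)\big(u(e^+)-u(e^-)\big),\qquad|F_k(e)|\le C(1+n|k-e^-|)^{1-d}. \tag{3.8}$$

Here $\bar u$ is the integral of the interpolant, and the numbers $F_k(e)$ do not depend on $u$. The bound holds because $|F_k(e)|$ is at most $Cn$ times the integral of $|k-z|^{1-d}$ over the cells containing $e$.

Let $i(k)$ be a firm of $S^*$ within $\zeta(k)$ of the node $k$. Let $Z_e$ be the chain estimator of $\alpha_{i(e^+)}-\alpha_{i(e^-)}$ given by Lemma 3(b), with $z=e^-$ and $t=t_e:=\zeta(e^-)+\zeta(e^+)+1/n$. Assign each firm $i$ to its nearest node $k$ and define

$$\hat\alpha_i^{(4)}=\sum_eF_k(e)Z_e+Z_i'. \tag{3.9}$$

If $i\in S^*$, then $Z_i'$ is the chain estimator of $\alpha_i-\alpha_{i(k)}$ given by Lemma 3(b), with $z=k$ and $t=\zeta(k)+1/n$. Otherwise we extrapolate once and take $Z_i'=\hat m_i(\mu_i)-\hat m_{i(k)}(\mu_i)$.

## 4 Rates of convergence

We write $X\asymp_pY$ if, for every $\eta>0$, there are $C$ and $N_0$ with the following property. For all $N\ge N_0$, $T\ge2$ and $r$ in the stated range, $Y/C\le X\le CY$ on a set of locations of probability at least $1-\eta$. Put

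$$\psi=\begin{cases}(1+\nu)^{-1/2},&d=1,\\[2pt] \big\{\log(2+\min(\nu,N))/(1+\nu)\big\}^{1/2},&d=2,\\[2pt] (1+\nu)^{-s/(2s+d-2)},&d\ge3,\end{cases}\qquad
\psi^*=\begin{cases}\big\{\log(\min(N,T))/T\big\}^{1/2},&d=2,\\[2pt] T^{-1/2},&d\ge3.\end{cases}$$

**Theorem 2** *Assume the General Setup with fixed effects.*

*(a) In a subcritical panel, for each fixed $\gamma\in(0,1]$ and simultaneously for all sets $S$ with $|S|\ge\gamma N$,*

$$\mathcal R(S)\asymp_pT^{-1/2}+\psi+N^{-(s-1)/d}. \tag{4.1}$$

*(b) In a supercritical panel,*

$$\mathcal R\asymp_p\psi^*+N^{-s/d},\qquad\mathcal R(S^*)\asymp_p\psi^*,\qquad|S^*|\asymp_pN. \tag{4.2}$$

The numbers $\lambda_-$ and $\lambda_+$ may be arbitrarily close to $\lambda_c$. In a long enough panel with $d\ge2$, an arbitrarily small proportional widening of the ranges can therefore divide the risk by a factor of order $N^{1/d}$. For $d\ge3$, the firms of $S^*$ are then compared at the rate which would be available if $h$ were known. Part (a) shows that no selection of a positive proportion of the firms escapes the error below the threshold.

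Kneip and Simar assume that the effects are independent of the inputs. Differences between firms then carry information about $h$. The next theorem shows that this does not remove the threshold.

**Theorem 3** *Assume the General Setup with random effects and $d\ge3$.*

*(a) In a subcritical panel, for each fixed $\gamma\in(0,1]$ and simultaneously for all sets $S$ with $|S|\ge\gamma N$,*

$$\mathcal R(S)\asymp_pT^{-1/2}+\min\big\{\psi,\,N^{-s/(2s+d)}\big\}+\min\big\{N^{-(s-1)/d},\,N^{-s/(d+2)}\big\}. \tag{4.3}$$

*(b) In a supercritical panel, (4.2) holds.*

If $\lambda$ is fixed and $d\ge3$, then $\nu$ is of order $T\delta^{2-d}$. The term $\psi$ is then of the order of a weighted geometric mean of $T^{-1/2}$ and $N^{-s/d}$, and can be dropped. For $s=2$ and three regressors, as in the railway example, the rates are as follows.

| | $\lambda<\lambda_c$ | $\lambda>\lambda_c$, all firms | $\lambda>\lambda_c$, firms of $S^*$ |
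|---|---|---|---|
| Fixed effects | $T^{-1/2}+N^{-1/3}$ | $T^{-1/2}+N^{-2/3}$ | $T^{-1/2}$ |
| Random effects | $T^{-1/2}+N^{-2/5}$ | $T^{-1/2}+N^{-2/3}$ | $T^{-1/2}$ |

The overlap required is modest. According to simulations, at the threshold a ball meets on average about $4.5$ others when $d=2$ and about $2.7$ when $d=3$ (Mertens and Moore (2012), Lorenz and Ziff (2001)).

**Remark 1 Shape restrictions.** If $s\ge2$, both theorems remain true when $h$ is also required to be increasing and concave on $[-1,2]^d$, as in DEA. To see this, fix $h_0$ with $\|h_0\|_s\le L/2$ which has positive partial derivatives and a uniformly negative definite Hessian on this cube. In the lower bounds, replace each production function $g$ by $h_0+cg$ with $c$ small. These functions satisfy the restrictions, and only the constants change.

**Remark 2 A technology chosen before the locations.** In (2.2) the least favourable $h$ may depend on the locations, and the last terms of (4.1) and (4.3) use this. The existence of a threshold does not depend on it. Section A.4 gives a prior on $h$, independent of the locations, under which all but an arbitrarily small proportion of the comparisons in a subcritical panel have error at least $cN^{-s/d}$, for every $T$. By (4.2), there is no such floor on $S^*$ in a supercritical panel.

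## 5 Conclusions

A common input range is not needed to compare efficiencies at the parametric rate. In the model studied here, with at least three inputs, a positive proportion of the firms can be compared at that rate once the ranges percolate. When they do not, a longer panel cannot reduce the error below a power of $N$ which we have determined.

We have not treated the critical window $\lambda\to\lambda_c$, the exact order as $\lambda\to\infty$, or random effects with $d\le2$. The upper bounds use known ranges, and known densities when $d>2s$. Removing the latter condition is a separate problem, since rough unknown designs are known to change minimax rates for related functionals (Aronow and Lopatto (2026)).

## Appendix: Proofs

Throughout, $N$ is large enough. The locations are distributed as the points in $D$ of a Poisson process of intensity $N$, conditioned on there being $N$ of them. The conditioning event has probability at least $cN^{-1/2}$. Hence, for any event $G$,

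$$P(G)\le C\sqrt N\,P_{\rm Poi}(G). \tag{A.1}$$

The factor $\sqrt N$ can be omitted if $G$ depends only on a region of volume at most $1/2$. Indeed, the Poisson count in the rest of $D$ is then independent of $G$ and takes any given value with probability at most $CN^{-1/2}$.

We also use Whitney's extension theorem (Stein (1970, Chapter VI, Theorem 4)), with all prescribed derivatives of positive order equal to zero.

**(W)** There is a linear map $u\mapsto\mathcal Eu$ with the following property. If $|u(k)|\le M$ and $|u(k)-u(l)|\le M\operatorname{dist}(B_k,B_l)^s$ for all firms $k,l$, then $\mathcal Eu=u(k)$ on each $B_k$ and $\|\mathcal Eu\|_s\le CM$. The constant depends only on $d$ and $s$.

### A.1 Proof of Theorem 1

(a) If two parameter values give the same distribution, then $g=h-h'$ equals $\alpha_k'-\alpha_k$ on $B_k$. Its derivatives of orders $1,\dots,\ell$ vanish there. Taylor's formula between the closest points of $B_k$ and $B_l$ bounds the difference of the two constants by $C\operatorname{dist}(B_k,B_l)^s$. Summing along a sequence of firms gives $W_{ij}\le C\tau(i,j)$.

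Conversely, $u(k)=\tau(i,k)$ satisfies the conditions of (W) with $M=d^{s/2}$. For small $c$, the parameters $(c\,\mathcal Eu,-cu)$ are admissible and give the same distribution as $(0,0)$.

(b) Fix $\lambda_0\in(\lambda_-,\lambda_c)$ and put $r_0=\lambda_0^{1/d}\delta$, so that $r\le(1-\kappa)r_0$ for some fixed $\kappa>0$. Call a step from $\mu_k$ to $\mu_l$ *long* if its length exceeds $2r_0$, and *short* otherwise. A long step contributes at least

$$(\kappa|\mu_k-\mu_l|)^s\ge c\,\delta^{s-1}|\mu_k-\mu_l|$$

to (2.3). It suffices to show that the long steps of any sequence from $i$ to $j$ have total length at least $c|\mu_i-\mu_j|$. We use the usual block argument of first passage percolation.

Work with the Poisson process on $\mathbb R^d$. Tile space by cubes of side $Mr_0$, $M\ge4$, and let $aQ$ denote the concentric dilation of $Q$ by the factor $a$. Call $Q$ *open* if short steps lead from a point in $2Q$ to a point outside $3Q$. This event depends only on the points in $4Q$. By (P1) and a first moment bound, its probability $p$ is at most $CM^de^{-cM}$.

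There are at most $CN3^{dm}$ sequences of $m$ distinct, successively touching cubes whose first cube meets $D$. Among any $m/2$ cubes, at least $m/(2\cdot5^d)$ have disjoint dilations $4Q$. The probability that one of these sequences contains at least $m/2$ open cubes is therefore at most

$$CN\,3^{dm}\,2^m\,p^{m/(2\cdot5^d)}\le CNe^{-m},$$

once $M$ is a large constant. Sum over $m\ge3\log N$ and apply (A.1). With probability tending to one, at least half the cubes are closed in every such sequence of length $m\ge3\log N$.

Now let $|\mu_i-\mu_j|\ge\delta\log^2N$, and take a polygon through locations from $\mu_i$ to $\mu_j$. The cubes it meets contain a sequence as above, with $m\ge|\mu_i-\mu_j|/(\sqrt dMr_0)\ge3\log N$. Let $Q$ be a closed cube of this sequence. One end of the polygon lies outside $3Q$. Follow the polygon towards that end, from a step which meets $Q$ until the first vertex outside $3Q$. One of these steps is long, because $Q$ is closed. That step meets $3Q$, so a piece of it of length $2r_0$ lies in $4Q$. Each point belongs to at most $5^d$ of the sets $4Q$. The long steps thus have total length at least $mr_0/5^d\ge c|\mu_i-\mu_j|$. ∎

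### A.2 Proofs of the lemmas

**Lemma 1.** Polynomials of degree at most $\ell$ satisfy $\sup_D|\nabla p|\le C\sup_D|p|$. Hence there is $m\ge2$ with the following property. If a cube is divided into $m^d$ equal subcubes and a point is chosen in each, then $\sup|p|$ on the cube is at most twice the maximum of $|p|$ over the chosen points.

Call a dyadic cube in $D$ *full* if each of its $m^d$ subcubes contains some $z_k$. Let $\Delta(z)$ be the side of the smallest full cube containing $z$. Choose one point in each of its subcubes, and let $w_k(z)$ be the weights of the least squares polynomial fit on these points, evaluated at $z$. These weights reproduce polynomials of degree at most $\ell$, and $\sum_k|w_k(z)|\le2m^{d/2}$. If no full cube contains $z$, put $\Delta(z)=1$ and give $z_1$ weight one. In both cases (3.1) follows from Taylor's formula, and $w_k(z)=0$ unless $|z_k-z|\le C\Delta(z)$.

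If $\Delta(z)>t$, the dyadic cube containing $z$ with side in $(t/2,t]$ has an empty subcube. Therefore $P(\Delta(z)>t)\le Ce^{-cnt^d}$, even when one point is held fixed. This gives the first bound in (3.2). Next,

$$\sum_k\Big(\int|V||w_k|\Big)^2\le C\iint|V(z)||V(z')|\,\mathbf 1\{|z-z'|\le C(\Delta(z)+\Delta(z'))\}\,dz\,dz'.$$

The indicator has expectation at most $Ce^{-cn|z-z'|^d}$, whose integral in either variable is at most $C/n$. The inequality $2|V(z)||V(z')|\le|V(z)|^2+|V(z')|^2$ gives the second bound. ∎

**Lemma 2.** If the densities are known, average

$$y_{it}\int K+\frac{K(x_{it'})}{\rho_{it'}(x_{it'})}\,(y_{it'}-y_{it})$$

over $\lfloor T/2\rfloor$ disjoint pairs of periods $(t,t')$. Each term is unbiased and its error is free of $\alpha_i$. Its variance is at most $CA^2$, because $|K/\rho_{it'}|\le CA$.

If $d\le2s$, rescale $Q$ to $D$, apply Lemma 1 to the $T$ inputs, and put $Y_i[K]=\sum_ty_{it}\int Kw_t$. The error is

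$$\int K\Big(\sum_tw_t\,h(x_{it})-h\Big)+\sum_t\epsilon_{it}\int Kw_t .$$

After rescaling, $h-h(\mu_i)$ has Hölder norm at most $Cr$ on the image of $B_i$. By (3.1) and (3.2), the first term has $L^2$ norm at most $CArT^{-s/d}\le CArT^{-1/2}$. The second is centred, with variance at most $CA^2/T$. ∎

**Lemma 3.** Let $J$ be the largest integer with $2^{-J}\ge4r_0$. For $0\le j\le J$, let $\mathcal Q_j$ consist of the cubes in $D$ of side $2^{-j}$ with corners in $2^{-j-1}\mathbb Z^d$. Every subset of $D$ of diameter at most $2^{-j-1}$ lies in one of these cubes, and every point lies in at most $3^d$ of them.

Call $Q\in\mathcal Q_j$ *good* if the link graph on the locations in $Q$ has a component of diameter at least $2^{-j}/2$ and no other of diameter at least $2^{-j}/32$. We call this component the main one. By (P2) and (A.1), $Q$ fails to be good with probability at most $C\exp(-c2^{-j}/\delta)$. The factor $\sqrt N$ arises only for $Q=D$, where the exponential absorbs it.

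If $D$ is not good, put $\zeta\equiv1$. Otherwise let $S^*$ be its main component. Put $\zeta(z)=2^{-j}$, where $j\le J$ is the largest level such that all cubes of levels $0,\dots,j$ containing $z$ are good. A union bound over the levels gives the tail estimate.

Take a cube of side $\zeta(z)$ containing $z$ and enlarge it one level at a time up to $D$. All these cubes are good, so their main components are nested. This proves (a).

For (b), if $8t\ge1$ we may use any chain in $D$. Otherwise choose $j$ with $8t\le2^{-j}<16t$, and a cube $Q\in\mathcal Q_j$ containing $U=\{x\in D:|x-z|_\infty\le2t\}$. This cube is good. Since $S^*$ has diameter at least $1/2>4t$, each of the two firms starts a chain which leaves $U$. The part before it leaves has diameter at least $t-2r_0\ge t/2>2^{-j}/32$. Both firms therefore belong to the main component of $Q$. In either case, take a shortest chain in the relevant cube. Its nonconsecutive vertices are more than $2r_0$ apart, so it has at most $C(t/\delta)^d$ links. ∎

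### A.3 Upper bounds in Theorems 2 and 3

Write $E_\mu$ for expectation over the locations. For each estimator we bound the conditional mean squared error of $\hat\alpha_i$, up to a shift common to all firms, by a function $U_i$ of the locations alone. Then $\mathcal R(S)^2\le2|S|^{-1}\sum_{i\in S}U_i$. By Markov's inequality it is enough to bound the expected average of the $U_i$.

**Marginal products, fixed effects.** By (3.6),

$$\int|V_x|\le C\bar b,\qquad\int|V_x|^2\le CG(b),$$

where $G(b)$ equals $1$, $\log(e/b)$ or $b^{2-d}$ according as $d=1$, $d=2$ or $d\ge3$. Apply (3.1) to $\nabla h$ with $\beta=s-1$, and use (3.4). As an estimator of $\int V_{\mu_i}\cdot\nabla h$, the statistic $\int V_{\mu_i}\cdot\tilde g$ has

$$|\text{bias}|\le C\int|V_{\mu_i}|\big(\Delta^{s-1}+r^{s-1}+T^{-1/2}\big),\qquad\text{variance}\le\frac C{Tr^2}\sum_k\Big(\int|V_{\mu_i}||w_k|\Big)^2.$$

Use (3.2) conditionally on $\mu_i$, with Minkowski's inequality for the bias. Adding the errors in (3.3) and (3.6), we obtain

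$$E_\mu U_i\le C\big(T^{-1}+\delta^{2s}+b^{2s}+\bar b^2\delta^{2s-2}+G(b)/\nu\big). \tag{A.2}$$

For $\hat\alpha^{(1)}$ we have $\bar b=1$. If $\nu\ge1$, take

$$b=\delta\ \ (d=1),\qquad b=\min(\nu,N)^{-1/2}\ \ (d=2),\qquad b=\nu^{-1/(2s+d-2)}\ \ (d\ge3).$$

This gives the upper bound in (4.1). If $\nu<1$, then $\psi\ge c$ and the estimator $\hat\alpha_i=y_{i1}$ suffices. Only $r\le C\delta$ was used, so this bound also holds in supercritical panels.

**Marginal products, random effects.** The $\hat m_k(\mu_k)$ are now independent, with bounded variances and means $h(\mu_k)+O(r^s+T^{-1/2})$. Suppose $K$ is supported on a cube of side $a$ and $|K|\le Ca^{-d}$. By Lemma 1, estimating $\int Kh$ by $\int K\tilde m$ contributes at most $C(T^{-1}+\delta^{2s}+1/(Na^d))$ to $E_\mu U_i$.

If $\psi\ge N^{-s/(2s+d)}$, the estimator $\hat\alpha^{(3)}$ with $b=N^{-1/(2s+d)}$ therefore attains (4.3). Otherwise $\nu\ge1$. Define $b_*$ by

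$$b_*\delta^{s-1}=(Nb_*^d)^{-1/2}=N^{-s/(d+2)},\qquad\text{that is,}\qquad b_*=\delta N^{2s/(d(d+2))}. \tag{A.3}$$

If $b_*\ge1$, the estimator $\hat\alpha^{(1)}$ attains (4.3). If $b_*<1$, use $\hat\alpha^{(2)}$ with $b=\nu^{-1/(2s+d-2)}$ and $\bar b=\max(b,b_*)$. Its bound is (A.2) plus $C/(N\bar b^d)$. This gives (4.3), because $b\delta^{s-1}\le b^s$ whenever $b>b_*\ge\delta$.

**Chains.** We work on the event of Lemma 3. With probability at least $1-\eta$, half of the nodes satisfy $\zeta(k)\le C_\eta\delta$, by Markov's inequality. A given firm can equal $i(k)$ for only boundedly many such nodes. Hence $|S^*|\asymp_pN$.

Put $M_e=t_e/\delta$. These variables have uniformly exponential tails. By (3.7), $Z_e$ has bias at most $CM_e^d\,rT^{-1/2}$ and standard deviation at most $CM_e^d\,T^{-1/2}$. The statistics $Z_e$ and $Z_f$ use disjoint sets of firms unless $n|e^--f^-|\le C(M_e+M_f)$. Let $I_{ef}$ be the indicator of this inequality.

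By (3.8) with $u(k)=\alpha_{i(k)}$, the sum in (3.9) estimates $\alpha_{i(k)}-\bar u$ with mean squared error at most

$$U_k'=\frac{Cr^2}T\Big(\sum_e|F_k(e)|M_e^d\Big)^2+\frac CT\sum_{e,f}|F_k(e)||F_k(f)|\,M_e^dM_f^d\,I_{ef}.$$

Let $N_k$ be the number of firms assigned to the node $k$. It is binomial with mean at most one. Hölder's inequality gives

$$E_\mu[N_kM_e^dM_f^d]\le C,\qquad E_\mu[N_kM_e^dM_f^dI_{ef}]\le C\exp(-cn|e^--f^-|).$$

Also, $\sum_e|F_k(e)|\le Cn\le C/r$ by (3.8). It follows that

$$E_\mu[N_kU_k']\le\frac CT\Big(1+\sum_eF_k(e)^2\Big)\le\begin{cases}C(\log N)/T,&d=2,\\ C/T,&d\ge3.\end{cases}$$

For $i\in S^*$, the term $Z_i'$ has mean squared error at most $C(\zeta(k)/\delta)^{2d}/T$. For $i\notin S^*$, (3.3) gives the bound $C\zeta(k)^{2s}+C(\zeta(k)/\delta)^{2\ell}/T$. Multiply these bounds by $N_k$, take expectations and sum over the at most $CN$ nodes. This proves the upper bounds in (4.2) when $d\ge3$.

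When $d=2$ it proves them with $\log N$ in place of $\log\min(N,T)$. The two logarithms have the same order if $T>N^{s-1}$. If $T\le N^{s-1}$, use $\hat\alpha^{(1)}$ instead. Then $\nu=\lambda T$, so $\psi\le C\psi^*$, while $N^{-(s-1)/2}\le T^{-1/2}$.

Finally, an upper bound for fixed effects is also one for random effects. ∎

### A.4 Lower bounds in Theorems 2 and 3

We give the effects independent $N(0,\omega^2)$ distributions. For random effects this is the model. For fixed effects it is a prior, and we let $\omega\to\infty$. Taking $h=0$, the Bayes risk of $\alpha_i-\alpha_j$ is $2/(\omega^{-2}+T\sigma^{-2})$ for $i\ne j$. This gives the term $T^{-1/2}$.

The other terms follow from a directional form of the van Trees inequality (Gill and Levit (1995)).

**Lemma 4** *Fix the locations and densities. Let $g_1,\dots,g_p$ be such that $h=\sum_q\xi_qg_q$ belongs to $\mathcal H$ for all $\xi\in[-1,1]^p$. Let the $\xi_q$ be independent of each other and of the effects, with density $\cos^2(\pi\xi/2)$. Then, for any $A\subset\{1,\dots,p\}$ and $v=\sum_{q\in A}g_q$, the Bayes risk of $\alpha_i-\alpha_j$ is at least*

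$$\frac{(v(\mu_i)-v(\mu_j))^2}{\pi^2|A|+\omega^{-2}\sum_kv(\mu_k)^2+\sigma^{-2}T\sum_k\sup_{B_k}|v-v(\mu_k)|^2}. \tag{A.4}$$

*Proof.* Move each $\xi_q$, $q\in A$, at speed $1$, and each $\alpha_k$ at speed $-v(\mu_k)$. Let $\mathcal S$ be the derivative in this direction of the log joint density of parameters and data. Integration by parts shows that any estimator $\hat\theta$ of finite Bayes risk satisfies

$$\big|E[(\hat\theta-\alpha_i+\alpha_j)\,\mathcal S]\big|=|v(\mu_i)-v(\mu_j)|.$$

The scores of the two priors and of the likelihood are uncorrelated. The mean of $y_{kt}$ moves at speed $v(x_{kt})-v(\mu_k)$. Hence $E\mathcal S^2$ is at most the denominator of (A.4), and the Cauchy–Schwarz inequality concludes. ∎

Under a fixed prior, $\mathcal R(S)^2$ is at least the average Bayes risk over pairs in $S$, and $A$ may vary with the pair. In Steps 1 and 2, $A$ depends only on $i$. We discard two kinds of pairs: those within a small distance of each other, and those whose denominator exceeds a large multiple of our bound on its expectation. By Markov's inequality, the distance and then the multiple can be chosen so that, with probability at least $1-\eta$, at most $\gamma^2N^2/2$ pairs are discarded. A bound for the remaining pairs then applies to every $S$ with $|S|\ge\gamma N$, and in particular to $S^*$.

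**Step 1: the terms involving $\psi$.** Let $\phi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{q\in\mathbb Z^d}\phi(\cdot-q)=1$. Use the functions

$$g_{mq}=a\,\phi(2^m\cdot-q),\qquad m\in\mathcal J, \tag{A.5}$$

whose supports meet $[-1,2]^d$. Here $\mathcal J$ is an interval of integers, all at least $m_0$, where $m_0$ is a large constant depending on $\gamma$ and $\eta$. Put $b=2^{-\max\mathcal J}$. The hypothesis of Lemma 4 holds if $a\le cb^s$. We make the following choices.

- If $d=1$, take $\mathcal J=\{m_0\}$ and $a=c\psi$.
- If $d=2$, take $\mathcal J=\{m_0,\dots,m_0+J\}$ with $J=\lfloor(2s)^{-1}\log_2(1+\min(\nu,N))\rfloor$, and $a=c(1+\nu)^{-1/2}$.
- If $d\ge3$, only subcritical panels are concerned. Let $\psi'=\psi$ for fixed effects and $\psi'=\min(\psi,N^{-s/(2s+d)})$ for random effects. We may assume $\psi'\ge\delta^s$, since otherwise Step 2 gives a larger bound. Take a single level, with $b$ of order $2^{-m_0}(\psi')^{1/s}$, and $a=c\psi'$.

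In every case $b\ge c\delta$, so that $r\le Cb$, and $a^2\nu b^{d-2}\le C$.

Let $A$ consist of the functions (A.5) which are positive at $\mu_i$. Then $|A|\le2^d|\mathcal J|$ and $v(\mu_i)=a|\mathcal J|$. The function $v$ vanishes beyond distance $2\sqrt d\,2^{-\min\mathcal J}$ from $\mu_i$, so $v(\mu_j)=0$ for the retained pairs. Summing a geometric series gives $|\nabla v(z)|\le Ca/(b+|z-\mu_i|)$. Hence

$$\sup_{B_k}|v-v(\mu_k)|\le\frac{Car}{b+|\mu_k-\mu_i|}\,\mathbf 1\{|\mu_k-\mu_i|\le C2^{-\min\mathcal J}\}.$$

The third term in the denominator of (A.4) thus has expectation at most

$$Ca^2Tr^2\big(b^{-2}+Nb^{d-2}|\mathcal J|\big)\le C|\mathcal J|.$$

The second term disappears for fixed effects. For random effects its expectation is at most $Ca^2Nb^d\le C$. The retained pairs therefore have Bayes risk at least $ca^2|\mathcal J|$. This is of order $\psi^2$ for $d\le2$ and $(\psi')^2$ for $d\ge3$. In a supercritical panel with $d=2$, it is of order $(\psi^*)^2$.

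**Step 2: the last terms of (4.1) and (4.3).** Partition $D$ into cubes $D_q$ of side $b$. For fixed effects, $b$ is a small constant. For random effects, it is of the order of a small constant times $\min(1,b_*)$. By (A.3), $b\ge\delta\log^2N$. Work on the event (2.4), let $H=cb\,\delta^{s-1}$ with the constant of (2.4), and put

$$u_q(k)=\Big(H-\min_{l:\,\mu_l\in D_q}\tau(k,l)\Big)_+ ,$$

with $u_q=0$ if $D_q$ contains no location. Then $|u_q(k)-u_q(l)|\le\operatorname{dist}(B_k,B_l)^s$. By (2.4), $u_q(k)=0$ when $\mu_k$ is at distance at least $b$ from $D_q$. Only boundedly many $u_q$ are therefore nonzero at any given firm. It follows that $\sum_q\xi_qu_q$ satisfies the conditions of (W) with a fixed $M$, whenever all $|\xi_q|\le1$. By linearity, Lemma 4 applies to $g_q=c\,\mathcal Eu_q$.

If $\mu_i\in D_q$, take $A=\{q\}$. Then $v(\mu_i)=cH$, and $v(\mu_j)=0$ when $|\mu_i-\mu_j|\ge(1+\sqrt d)b$. The third term in the denominator of (A.4) is zero, since $v$ is constant on each range. The second disappears for fixed effects. For random effects it is at most $CH^2$ times the number of firms within $(1+\sqrt d)b$ of $\mu_i$. This bound has expectation at most $CH^2Nb^d\le C$, by (A.3). The retained pairs have Bayes risk at least $cH^2$, as required.

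**Step 3: the term $N^{-s/d}$ in (4.2).** Call a firm *isolated* if no other location lies within $3r$ of its own. Since $\lambda\le\Lambda$, the expected number of isolated firms is at least $cN$. Moving one location changes this number by a bounded amount, because isolated locations are more than $3r$ apart. By the Efron–Stein inequality its variance is at most $CN$. So at least $cN$ firms are isolated, with probability tending to one.

Use (A.5) at a single level, with $a=cb^s$, $b$ of order $r$, and supports of diameter less than $r$. For an isolated firm $i$, let $A$ consist of the functions whose supports meet $B_i$. Then $|A|\le C$, and $v$ equals $a$ on $B_i$ and $0$ on every other range. By (A.4), each comparison of $i$ with another firm has Bayes risk at least $cr^{2s}\ge c\delta^{2s}$. Averaging over the pairs completes the proofs of Theorems 2 and 3. ∎

**Proof of the claim in Remark 2.** Take $r_0$ as in the proof of Theorem 1(b), and group the firms into the components formed by short steps. Ranges in different components are at least $2\kappa r_0$ apart. Use (A.5) at a single level, with $a=cb^s$, $b$ of order $\delta$, and supports of diameter less than $2\kappa r_0$. This prior does not depend on the locations.

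Let $n_i$ be the size of the component of $i$, and let $A$ consist of the functions whose supports meet a range in this component. Then $|A|\le Cn_i$, and $v$ equals $a$ on these ranges and $0$ on all others. For $j$ outside the component, (A.4) is at least $c\delta^{2s}/n_i$. For fixed $m$, the event $n_i>m$ depends only on the locations within $2mr_0$ of $\mu_i$. By (P1) and the local form of (A.1), applied to the other $N-1$ locations, its probability is at most $Ce^{-cm}$. Markov's inequality gives the claim with probability arbitrarily close to one. ∎
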